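# The approximability of job scheduling with block-type conflict graphs on uniform and unrelated machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study makespan minimization when the jobs are the vertices of a block graph and adjacent jobs must run on different machines. Furmańczyk, Pikies, Sokołowska and Turowski gave a 2-approximation algorithm for identical machines and asked whether a constant ratio is possible on uniform machines. We show that it is not, unless P = NP. We then determine what is possible, assuming the Exponential Time Hypothesis (ETH).

Let $n$ be the number of jobs and $|I|$ the length of the input. For every fixed $\varepsilon>0$, the ratio $O(n^{\varepsilon})$ can be achieved in polynomial time. As $\varepsilon\to0$ the running time is $|I|^{O(1/\varepsilon)}$, and under ETH an exponent of order $1/\varepsilon$ is necessary. Thus, under ETH, no polynomial-time algorithm has ratio $n^{o(1)}$. In quasi-polynomial time the ratio drops to $O(\log^2 n/\log\log n)$, and under ETH this is optimal too.

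The algorithms are deterministic and work on unrelated machines. The lower bounds hold already on uniform machines, when the number of machines is part of the input and the speeds and processing requirements are written in binary.

---

Suppose that a company must have the accounts of all its employees audited. The company consists of teams, and a member of one team may lead other teams lower in the hierarchy. To keep the audits independent, no auditor may examine two members of the same team. The accounts differ in size. How close to the shortest possible audit can an efficient planner get, if:

1. all auditors work at the same pace,
2. each auditor has an individual pace,
3. the time depends arbitrarily on the auditor and on the account?

Formally, we are given a set $J$ of $n$ jobs, a set $M$ of $m$ machines, and a *conflict graph* $G=(J,E)$. The time $p_{i,j}$ of job $j$ on machine $i$ depends on the machine environment.

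- On *identical machines* ($P$), $p_{i,j}=p_j$.
- On *uniform machines* ($Q$), $p_{i,j}=p_j/s_i$. The processing requirement $p_j$ and the speed $s_i$ are positive integers.
- On *unrelated machines* ($R$), the $p_{i,j}$ are arbitrary positive rationals.

A *schedule* is a map $\sigma\colon J\to M$ that sends adjacent jobs to different machines. The *load* of a machine is the total time of its jobs. The makespan $C_{\max}(\sigma)$ is the largest load, and $C^{OPT}_{\max}$ is the least makespan of a schedule. Numbers are encoded in binary, and $|I|$ is the length of an instance $I$. Quasi-polynomial time means time $2^{(\log|I|)^{O(1)}}$. Logarithms are binary unless another base is shown.

In a *block graph*, every maximal 2-connected subgraph is a clique. The maximal cliques are called *blocks*, and a vertex lying in several blocks is a *cut-vertex*. Joining each cut-vertex to the blocks that contain it gives the *block-cut forest*. A schedule exists exactly when every block has at most $m$ vertices, which we always assume.

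In the audit, the accounts are jobs, the auditors are machines, and the teams are blocks. The three questions therefore concern $\alpha|G=\textit{block graph}|C_{\max}$ for $\alpha=P,Q,R$. This paper is about the second and the third.

## 1 Previous work and our results

Without conflicts, there is a PTAS for uniform machines (Hochbaum and Shmoys, 1988) and a 2-approximation algorithm for unrelated machines (Lenstra et al., 1990). Approximation under a conflict graph was first studied systematically by Bodlaender et al. (1994).

For a disjoint union of cliques, identical machines admit a PTAS (Das and Wiese, 2017) and an EPTAS (Grage et al., 2019). On unrelated machines, Das and Wiese excluded the ratio $(\log n)^{1/4-\varepsilon}$, unless NP has zero-error quasi-polynomial algorithms. Page and Solis-Oba (2020) studied the case of few cliques. For bipartite conflict graphs, Pikies and Furmańczyk (2021) showed that the ratio $O(n^{1/2-\varepsilon})$ is NP-hard to achieve on uniform machines. They use very different speeds to enforce a precoloring, and so do we. Their hardness then comes from precoloring extension, which is easy on block graphs.

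Furmańczyk et al. (2022) gave a 2-approximation algorithm for block graphs on identical machines, and a PTAS on uniform machines when the number of blocks is fixed. They left open whether $Q|G=\textit{block graph}|C_{\max}$ has a constant-factor approximation. Table 1 shows our answer.

| Machines, graph | Ratio | Time | Status | Reference |
|---|---|---|---|---|
| $P$, block graph | $2$ | $O(n\log m)$ | achievable | Furmańczyk et al. |
| $Q$, fixed number of blocks | $1+\varepsilon$ | polynomial | achievable | Furmańczyk et al. |
| $Q$, block graph | $O(1)$ | polynomial | NP-hard | **Theorem 2.7(a)** |
| $R$, block graph | $O(\varepsilon^{-1}n^{\varepsilon}\log n)$ | $\lvert I\rvert^{O(1/\varepsilon)}$ | achievable | **Theorem 3.5(a)** |
| $Q$, block graph | $O(n^{\varepsilon})$ | $O(\lvert I\rvert^{c/\varepsilon})$ | refutes ETH | **Theorem 2.4(a)** |
| $R$, block graph | $O(\log^2n/\log\log n)$ | quasi-polynomial | achievable | **Theorem 3.5(b)** |
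| $Q$, block graph | $o(\log^2n/\log\log n)$ | quasi-polynomial | refutes ETH | **Theorem 2.7(b)** |

*Table 1. Results of this paper are in bold. In the fifth row, $c>0$ is a small constant and $\varepsilon\le c$ is fixed. Algorithms for $R$ apply to $Q$, and lower bounds for $Q$ apply to $R$.*

The closest techniques come from network design and robust optimization. The ratio $n^{\varepsilon}$ in time $n^{O(1/\varepsilon)}$ is known for directed Steiner tree (Charikar et al., 1999). Li et al. (2024) gave a quasi-polynomial polylogarithmic approximation for shortest paths with many cost scenarios. Bamas et al. (2025) obtained the whole trade-off, by randomized LP rounding, for additive dynamic programs with packing constraints and for a single bipartite matching. We know of no earlier proof that the exponent $1/\varepsilon$ is necessary in their framework. Our auxiliary problem in Section 2.2 is such a dynamic program, so our reduction applies there as well.

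Section 2 contains the lower bounds. It first shows that block graphs let uniform machines simulate unrelated ones. The main reduction, in Section 2.3, starts from $k$-Clique and creates a polynomial gap. It uses the polynomial designs of Nisan and Wigderson (1994). Codes have served to create gaps in other parameterized reductions; see Karthik C. S. and Navon (2021). The reduction in Section 2.4 follows the recursive composition of Halperin and Krauthgamer (2003), with parameters chosen as by Grandoni et al. (2019). Kasperski and Zieliński (2009) used a related composition to get a nearly logarithmic bound for min-max paths.

Section 3 contains the algorithms. A schedule consists of one matching per block, and these matchings must agree on the cut-vertices. We show that the *difference* between two schedules has a much simpler structure, and we base a local search on this. The search uses an exponential potential (Aspnes et al., 1997) and the recursive greedy method (Charikar et al., 1999; Chekuri and Pál, 2005). At the price of randomization and a slightly weaker ratio, the theorem of Bamas et al. could replace our subroutine in the polynomial-time case. Section 4 lists open problems.

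## 2 Uniform machines

We use two known facts.

- ETH states that, for some $\delta>0$, 3-SAT with $\ell$ variables cannot be solved in time $O(2^{\delta\ell})$. It implies the same statement, with another $\delta>0$, for 3-colorability of graphs with $\ell$ vertices (Impagliazzo et al., 2001).
- By the PCP theorem (Arora et al., 1998), there are a constant $\gamma\in(0,1)$ and a polynomial-time transformation of 3-CNF formulas with the following property. Satisfiable formulas stay satisfiable. Unsatisfiable formulas become *$\gamma$-far*, meaning that every assignment violates at least a $\gamma$ fraction of the clauses.

### 2.1 Simulating unrelated machines

In this section the times on unrelated machines may also be $0$ or $\infty$.

**Theorem 2.1.** *Let $I$ be an instance of $R|G=\textit{block graph}|C_{\max}$ with times in $\{0,1,2,\dots\}\cup\{\infty\}$ and with a finite optimum. In polynomial time one can construct an instance $I'$ of $Q|G=\textit{block graph}|C_{\max}$ such that*
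$$C^{OPT}_{\max}(I)\le C^{OPT}_{\max}(I')\le C^{OPT}_{\max}(I)+1 .$$

*Proof.* The instance $I'$ has machines $1,\dots,2m$. Machine $r$ has speed $W^{2r}$, where $W$ is fixed below. There are three kinds of jobs. Each job of the first two kinds comes with a list of intended machines.

1. Every job $j$ of $I$ keeps its conflicts. It has requirement $1$ and list $\{m+i : p_{i,j}<\infty\}$.
2. Whenever $0<p_{i,j}<\infty$, we add a job $u_{i,j}$ adjacent to $j$. It has requirement $p_{i,j}W^{2i}$ and list $\{i,m+i\}$.
3. For every job $v$ above and every machine $r$ outside its list, we add a new clique $g_1,\dots,g_{2m}$ and the edge $vg_r$. The job $g_t$ has requirement $W^{2t-1}$.

We have only attached cliques by bridges, so the result is a block graph. Let $n'$ be its number of vertices, let $\Pi$ be the sum of all finite $p_{i,j}$, and put $W=n'(\Pi+2)$.

Take an optimal schedule $\sigma$ of $I$. Put $j$ on machine $m+\sigma(j)$ and every $g_t$ on machine $t$. Put $u_{i,j}$ on machine $i$ if $\sigma(j)=i$, and on machine $m+i$ otherwise. No conflict is violated. A job $u_{i,j}$ on machine $i$ takes time $p_{i,j}$, and every other job takes time at most $1/W$. Hence $C^{OPT}_{\max}(I')\le C^{OPT}_{\max}(I)+1<W$.

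Now take an optimal schedule of $I'$. On a machine with index below $t$, the job $g_t$ would take time at least $W$. So, in each added clique, $g_{2m}$ is on machine $2m$, then $g_{2m-1}$ is on machine $2m-1$, and so on. Consequently all lists are respected. Define $\sigma(j)=i$ when $j$ is on machine $m+i$. Then $u_{i,j}$, if it exists, is on machine $i$ and takes time $p_{i,j}$. Thus $\sigma$ is a schedule of $I$ with no larger makespan. ∎

### 2.2 An auxiliary problem

An instance of TREE SELECTION consists of a rooted forest and a set of *scenarios*. Every node $v$ has a nonempty set $A_v$ of *options*, and every option has a nonnegative integer cost in each scenario. Every child $u$ of $v$ has a *trigger set* $T_u\subseteq A_v$.

A *selection* $f$ picks an option $f(v)\in A_v$ at every node. The roots are *active*. A child $u$ of $v$ is active if $v$ is active and $f(v)\in T_u$. The load of a scenario is the total cost in it of the options picked at active nodes. The goal is to minimize the largest load.

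**Lemma 2.2.** *An instance of TREE SELECTION with optimum $Z$ can be transformed in polynomial time into an instance of $Q|G=\textit{block graph}|C_{\max}$ with optimum in $[Z,Z+1]$.*

*Proof.* By Theorem 2.1, it suffices to build an instance on unrelated machines with optimum $Z$. Regard the sets $A_v$ as disjoint. We use one machine for each option, one for each scenario, and an idle machine $o_v$ for each non-root node $v$. All times not specified below are $\infty$.

- For each node $v$ there is a job $J_v$. It has time $0$ on the machines of $A_v$, and also on $o_v$ if $v$ is not a root.
- For each child $u$ of $v$ there are $|T_u|$ filler jobs, with time $0$ on the machines of $T_u\cup\{o_u\}$. They form a clique together with $J_v$ and $J_u$.
- For each $a\in A_v$ and each scenario $s$ there is a job adjacent only to $J_v$. Its time on $a$ is $0$, and its time on $s$ is the cost of $a$ in $s$.

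This is a block graph. The fillers of $u$ can be placed in finite time except when $J_v$ is on a machine of $T_u$ and $J_u$ is on $o_u$.

Given a selection, put $J_v$ on $f(v)$ if $v$ is active, and on $o_v$ otherwise. The fillers can then be placed. Put each job of the third kind on its option machine, unless its neighbor is there. The scenario machines get exactly the loads of the selection, and all other loads are $0$.

Conversely, take a schedule of finite makespan. Let $f(v)$ be the machine of $J_v$ if it belongs to $A_v$, and any option otherwise. By induction from the roots, the job of an active node is never on its idle machine. Hence every scenario machine carries at least the load of that scenario under $f$. ∎

### 2.3 Polynomial time

In the next construction, the nodes on a root-to-leaf path pick the vertices of a clique one at a time. Each leaf reports two of the choices made above it, and it may only report an edge. A node reveals its choice through the set of children that it activates. Since these sets are almost disjoint for different choices, false reports can be made much more expensive than true ones.

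**Lemma 2.3.** *There is a constant $c_0\ge1$ with the following property. Let $X$ be a graph with $\nu$ vertices and at least one edge. Let $k\ge2$ and $t\ge1$ be integers, and let $q$ be a prime with $q^t\ge\nu$. In time at most $(q^k\nu)^{c_0}$ one can construct an instance of $Q|G=\textit{block graph}|C_{\max}$ whose optimum is at most $tkq^{k-1}$ if $X$ has a clique of size $k$, and at least $q^k/k$ otherwise.*

*Proof.* Identify the vertices of $X$ with distinct polynomials of degree less than $t$ over $\mathbb F_q$. Let $\Sigma=\mathbb F_q^2$, and for a vertex $a$ let $\Gamma_a=\{(x,a(x)):x\in\mathbb F_q\}$. Then $|\Gamma_a|=q$, and $|\Gamma_a\cap\Gamma_b|\le t-1$ for $a\ne b$.

We define an instance of TREE SELECTION.

- The inner nodes are the words $u$ over $\Sigma$ of length $|u|<k$. The root is the empty word. The options of an inner node are the vertices of $X$.
- The leaves are the triples $(z,r,s)$ with $z\in\Sigma^k$ and $0\le r<s<k$. The options of such a leaf are the ordered pairs $(b_r,b_s)$ of adjacent vertices of $X$.
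- For $\omega\in\Sigma$, an inner node $u\omega$ or a leaf $(u\omega,r,s)$ has parent $u$ and trigger set $\{a:\omega\in\Gamma_a\}$.
- There is a scenario $(u,a)$ for each inner node $u$ and each vertex $a$.

The option $(b_r,b_s)$ of the leaf $(z,r,s)$ costs $q^{|u|}$ in the scenario $(u,a)$ if
$$|u|\in\{r,s\},\qquad b_{|u|}\ne a,\qquad z\text{ begins with }u\omega\text{ for some }\omega\in\Gamma_a .$$
All other costs are $0$. The instance has size $(q^k\nu)^{O(1)}$.

Call $z\in\Sigma^k$ active if its leaves are active. Under any selection, an active word of length less than $k$ has exactly $q$ active extensions by one letter. So there are $q^r$ active words of length $r$.

Suppose that $a_0,\dots,a_{k-1}$ form a clique. Pick $a_{|u|}$ at every inner node $u$, and $(a_r,a_s)$ at every leaf $(z,r,s)$. Consider a scenario $(u,a)$ with $|u|=r$. If $a=a_r$, its load is $0$. Otherwise, only active words $z$ that begin with $u\omega$ for some $\omega\in\Gamma_a\cap\Gamma_{a_r}$ contribute. There are at most $(t-1)q^{k-r-1}$ of them. Each has $k-1$ leaves involving the index $r$, and each of these costs $q^r$. The load is therefore at most
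$$(t-1)(k-1)q^{k-1}\le tkq^{k-1}-1 .$$

Suppose now that $X$ has no clique of size $k$, and fix a selection $f$. Let $z\in\Sigma^k$ be active, with proper prefixes $u_0,\dots,u_{k-1}$. For some $r<s$, the vertices $f(u_r)$ and $f(u_s)$ are equal or nonadjacent. The option picked at $(z,r,s)$ is an edge, so it differs from $(f(u_r),f(u_s))$. Hence $z$ has a prefix $u$ such that a leaf of $z$ pays $q^{|u|}$ in the scenario $(u,f(u))$. Assign $z$ to one such prefix.

For some $r$, at least $q^k/k$ active words are assigned to prefixes of length $r$. Only $q^r$ words of that length are active, so one of them, say $u$, receives at least $q^{k-r}/k$ words. The load of $(u,f(u))$ is then at least $q^k/k$. Lemma 2.2 completes the proof. ∎

**Theorem 2.4.** *Assume ETH. The following holds for $Q|G=\textit{block graph}|C_{\max}$.*

*(a) There is a constant $c>0$ such that, for every fixed $\varepsilon\in(0,c]$, no algorithm running in time $O(|I|^{c/\varepsilon})$ has ratio $O(n^{\varepsilon})$. In particular, no polynomial-time algorithm has ratio $n^{o(1)}$.*

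*(b) No algorithm running in time $|I|^{o(\log|I|/\log\log|I|)}$ has ratio $(\log n)^{O(1)}$.*

*Proof.* Take an instance of 3-colorability with $\ell$ vertices, where $\ell$ is large. After adding isolated vertices, split it into $k\ge2$ groups of size $\lceil\ell/k\rceil$. Let $X$ have one vertex for every map from a group to the three colors, so that $\nu=k3^{\lceil\ell/k\rceil}$. Join two maps on different groups if together they properly color the union of these groups. Then $X$ has a clique of size $k$ if and only if the instance is 3-colorable. We may assume that $X$ has an edge. By Lemma 2.3, any approximation with ratio below $q/(tk^2)$ decides the instance.

(a) Let $\delta$ be the constant given by ETH for 3-colorability. Choose $c\le1/(8c_0)$ so small that $3^{16c_0^2c}\le2^{\delta}$. Put $t=k=\lfloor1/(4c_0\varepsilon)\rfloor$. Then $k\ge2$ and $1/\varepsilon\le8c_0k$. Choose a prime $q\in[\nu^{1/k},2\nu^{1/k}]$.

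Since $k$ is constant, the construction time, $|I|$ and $n$ are all $O(\nu^{2c_0})$. The ratio $O(n^\varepsilon)=O(\nu^{1/(2k)})$ is eventually below $q/k^3$. The supposed algorithm would thus decide 3-colorability in time
$$O(\nu^{2c_0c/\varepsilon})=O(\nu^{16c_0^2ck})=O(3^{16c_0^2c\,\ell})=O(2^{\delta\ell}),$$
a contradiction.

(b) Suppose that the ratio is $O(\log^An)$ for a positive integer $A$. Put $k=\lceil\sqrt{\ell/\log\ell}\,\rceil$ and $t=\ell$, and choose a prime $q\in[\ell^{A+3},2\ell^{A+3}]$. The construction time and $|I|$ are $2^{O(\sqrt{\ell\log\ell})}$. The ratio is $O(\ell^A)$, while $q/(tk^2)\ge\ell^{A+1}$. So we would decide 3-colorability in time $2^{o(\ell)}$. ∎

### 2.4 Quasi-polynomial time

Our second reduction needs a small family of sign patterns, one of which correlates well with any given sparse vector. Families of this kind were constructed by Rabani and Shpilka (2010). We prove the version we need by the fourth moment method (Berger, 1997).

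**Lemma 2.5.** *Let $K\ge2$ be an integer and let $U$ be a set with $|U|\le2^K$. In time $(K|U|)^{O(1)}$ one can construct a family $\mathcal F$ of $K^{O(1)}$ functions $U\to\{-1,1\}$ with the following property. For every $a\colon U\to\{-1,0,1\}$ with exactly $z$ nonzero values, $1\le z\le K$, some $\chi\in\mathcal F$ satisfies*
$$\sum_{u\in U}a(u)\chi(u)\ge\tfrac14\sqrt{z\min\{z,\log K\}} .$$

*Proof.* Identify $U$ with a set of integers in $[0,2^K)$. Let $p$ be one of the first $K^3$ primes, and let $r\le\log K$ be a power of two. Let $\mathbb F$ be the smallest field of characteristic two with at least $\max\{p,2r\}$ elements. Represent the residues modulo $p$ by distinct elements of $\mathbb F$.

Take a polynomial of degree at most three over $\mathbb F$. For $u\in U$, evaluate it at $u\bmod p$, and read $\log(2r)$ bits of the value as one of the $2r$ signed standard basis vectors $\xi_u\in\mathbb R^r$. The family $\mathcal F$ consists of the functions $\chi(u)=\tau\cdot\xi_u$, over all choices of $p$, $r$, the polynomial, and $\tau\in\{-1,1\}^r$. It has $K^{O(1)}$ members.

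Fix $a$. The product of the positive differences between elements of its support is less than $2^{K^3}$, so it has fewer than $K^3$ prime divisors. We can therefore choose $p$ so that these elements are distinct modulo $p$. Let $r$ be the largest power of two not exceeding $\min\{z,\log K\}$.

For a uniformly random polynomial, the vectors $\xi_u$ on the support are uniform and 4-wise independent. Put $S=\sum_ua(u)\xi_u$ and $\theta=z/r\ge1$. Each coordinate satisfies $\mathbb ES_i^2=\theta$ and $\mathbb ES_i^4\le\theta+3\theta^2\le4\theta^2$. Hölder's inequality gives
$$\mathbb E|S_i|\ge(\mathbb ES_i^2)^{3/2}/(\mathbb ES_i^4)^{1/2}\ge\tfrac12\sqrt\theta .$$
So some polynomial has $\|S\|_1\ge\frac12\sqrt{zr}$. Choose $\tau$ with $\tau\cdot S=\|S\|_1$. ∎

In the next construction, a scenario follows a population of nodes down the forest. A consistent node has exactly one successor in the population. An inconsistent node has either none or two. Lemma 2.5 lets the scenario obtain two more often than none.

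**Lemma 2.6.** *Let $\varphi$ be a 3-CNF formula with $\nu$ clauses, where $\nu$ is sufficiently large, and let $1\le H\le\nu$ be an integer. In time $\nu^{O(H)}$ one can construct an instance of $Q|G=\textit{block graph}|C_{\max}$ such that:*

- *if $\varphi$ is satisfiable, then $C^{OPT}_{\max}\le2$;*
- *if $\varphi$ is $\gamma$-far, then $C^{OPT}_{\max}\ge H$;*
- *if $\varphi$ is $\gamma$-far and $H\ge\log\nu$, then $C^{OPT}_{\max}=\Omega(H^2\log\nu)$.*

*Proof.* Write the truth values as $\pm1$. A *question* is a clause or a variable of $\varphi$. An *answer* to a variable is a truth value. An answer to a clause is an assignment to its variables that satisfies it. Let $\Sigma$ be the set of all pairs (question, answer), so $|\Sigma|\le14\nu$.

An *incidence* is a pair $e=(C,x)$, where $x$ is a variable of the clause $C$. For a sign $s$, define
$$A(e,s)=\{(x,s)\}\cup\{(C,\alpha)\in\Sigma:\alpha(x)=-s\}.$$

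Let $U$ be the set of words over $\Sigma$ of length less than $H$. Put $K=\nu^3$ and take $\mathcal F$ from Lemma 2.5. The scenarios are all sequences $(e_0,\chi_0),\dots,(e_{H-1},\chi_{H-1})$ of incidences $e_h$ and functions $\chi_h\in\mathcal F$. Every scenario *covers* the empty word. For $u\in U$ with $|u|=h$, it covers $u\omega$ if it covers $u$ and $\omega\in A(e_h,\chi_h(u))$.

The nodes of our TREE SELECTION instance are the pairs $(u,y)$, where $u\in U$ and $y$ is a question. The options of $(u,y)$ are the answers to $y$. The nodes with empty $u$ are the roots. For $\omega=(y,\alpha)$, each node $(u\omega,y')$ has parent $(u,y)$ and trigger set $\{\alpha\}$. If $|u|=H-1$, the option $\alpha$ of $(u,y)$ costs $1$ in every scenario that covers $u\omega$. All other costs are $0$. The instance has size $\nu^{O(H)}$.

A selection gives, for each $u\in U$, a function $f_u$ that answers all questions. Call the empty word *chosen*, and call $u\omega$ chosen if $u$ is chosen and $\omega=(y,f_u(y))$ for some $y$. A node $(u,y)$ is active exactly when $u$ is chosen.

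For a fixed scenario, call a word *alive* if it is both chosen and covered. Let $Z_h$ be the number of alive words of length $h$. Then $Z_0=1$, the number $Z_h$ depends only on the first $h$ terms of the scenario, and the load of the scenario is $Z_H$.

For $e=(C,x)$ put
$$a_u(e)=\tfrac12\big(f_u(x)-f_u(C)(x)\big)\in\{-1,0,1\}.$$
The number of pairs $(y,f_u(y))$ in $A(e,s)$ is $1+s\,a_u(e)$. Hence the number of alive one-letter extensions of an alive word $u$ of length $h$ is
$$1+\chi_h(u)\,a_u(e_h).\tag{1}$$

If $\varphi$ is satisfiable, let every $f_u$ answer according to a satisfying assignment. Then all $a_u(e)$ vanish, and every scenario has load $1$.

Now let $\varphi$ be $\gamma$-far, and fix any selection. We build a scenario term by term. The values that $f_u$ gives to the variables violate at least $\gamma\nu$ clauses. So, for each $u$, we have $a_u(e)\ne0$ for at least a $\gamma/3$ fraction of the incidences.

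At step $h$, take $z=\min\{Z_h,K\}$ alive words of length $h$. Choose $e_h$ so that $a_u(e_h)\ne0$ for at least $\gamma z/3$ of them. Then choose $\chi_h$ by applying Lemma 2.5 to the values $a_u(e_h)$ on these words, extended by zeros. With $\eta=\gamma/12$ and $\lambda=\log K$, formula (1) gives
$$Z_{h+1}\ge z+\eta\sqrt{z\min\{z,\lambda\}} .$$
The integers $Z_h$ thus increase strictly until they reach $K$, and afterwards they never fall below $K$. In particular, $Z_H\ge H$.

While $Z_h\le\lambda$, each step multiplies $Z_h$ by at least $1+\eta$. So $Z_h\ge\lambda$ after $O(\log\log\nu)$ steps. While $\lambda\le Z_h\le K$, we have
$$Z_{h+1}\ge Z_h+\eta\sqrt{\lambda Z_h}\ge\big(\sqrt{Z_h}+\eta\sqrt\lambda/3\big)^2 .$$
If $H\ge\log\nu$, the first phase takes at most $H/2$ steps. Therefore
$$Z_H\ge\min\{K,\eta^2\lambda H^2/36\}=\Omega(H^2\log\nu).$$
It remains to apply Lemma 2.2. ∎

**Theorem 2.7.** *The following holds for $Q|G=\textit{block graph}|C_{\max}$.*

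*(a) Approximation within any constant factor is NP-hard.*

*(b) Assuming ETH, no quasi-polynomial-time algorithm has ratio $o(\log^2n/\log\log n)$.*

*Proof.* Start from a 3-CNF formula of length $\ell$. Apply the PCP transformation, and repeat all clauses equally often if necessary, so that $\ell\le\nu\le\ell^{O(1)}$. Part (a) follows from Lemma 2.6 with a large constant $H$.

For (b), suppose that such an algorithm runs in time $2^{O(\log^A|I|)}$, where $A\ge1$. Take $H=\lceil\nu^{\zeta}\rceil$ for a small constant $\zeta>0$. Then $\log n\le\log|I|=O(H\log\nu)$ and $\log H=\Theta(\log\nu)$. The ratio of the algorithm is therefore $o(H^2\log\nu)$, and it decides satisfiability. The total time is $2^{O((H\log\nu)^A)}$. For small enough $\zeta$ this is $2^{O(\ell^{1/4})}$. This contradicts ETH, because a formula with $v$ variables and no repeated clauses has length $O(v^3\log v)$. ∎

## 3 Unrelated machines

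### 3.1 Rounding and the potential

We may assume that $n\ge4$ and $m\le n^2$. Indeed, suppose that $m>n^2$, and fix for each job the $n$ machines on which it is fastest. If a job is on none of its own $n$ machines, then one of them is empty, and the job can move there without increasing the makespan. So we may discard the machines that were fixed for no job.

Next we add dummy jobs, each lying in a single block and having time $0$ everywhere, until every block has exactly $m$ jobs. The optimum does not change, and every schedule now maps each block bijectively onto $M$. We keep writing $n$ for the number of original jobs. There are at most $n$ blocks.

The algorithm has a *lazy* variant and an *exhaustive* variant. Put $d^*=2\lfloor\log(nm)\rfloor+2$. Both variants have an integer parameter $g$ with $1\le g\le d^*$. Define
$$k=5^g,\qquad h=\lceil d^*/g\rceil,\qquad D=k^h\le5^{2d^*}=n^{O(1)} .$$
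Let $\kappa=k+1$ in the lazy variant and $\kappa=1$ in the exhaustive one. Finally, define
$$\mu_t=\frac1{4+\kappa(h-t)}\quad(0\le t\le h),\qquad \beta=\Big(1+\frac{\mu_0}{2n}\Big)^n,\qquad \Lambda=\lceil\log_\beta(m+1)\rceil .$$
Then $1+\mu_0/2\le\beta\le1+\mu_0$, and so $\Lambda=O(\kappa h\log n)$.

For a guessed makespan $C$ we use the rounded times
$$\bar p_{i,j}=\min\big\{\Lambda,\ \tfrac1n\lfloor np_{i,j}/C\rfloor\big\}.$$
Let $L_i(\sigma)$ be the load of machine $i$ under these times. The *potential* of a schedule is the rational number
$$\Phi(\sigma)=\sum_{i\in M}\big(\beta^{L_i(\sigma)}-1\big).$$
If $\Phi(\sigma)<m$, then every $L_i(\sigma)$ is less than $\Lambda$. In that case no time used by $\sigma$ was truncated at $\Lambda$, and rounding lost at most $C/n$ per original job. Thus
$$\Phi(\sigma)<m\quad\Longrightarrow\quad C_{\max}(\sigma)\le(\Lambda+1)C.\tag{2}$$

In Sections 3.2–3.4 we fix a schedule $\sigma$ with $\Phi=\Phi(\sigma)\ge m$, write $L_i=L_i(\sigma)$, and look for a schedule of smaller potential.

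### 3.2 Converting a move into a schedule

We divide the potential among the jobs. For a job $j$ with $\sigma(j)=i$, put $\rho_j=(\beta^{L_i}-1)\bar p_{i,j}/L_i$, or $\rho_j=0$ if $L_i=0$. The *refund* of $j$ is the integer $r_j=\lfloor4n\rho_j/\Phi\rfloor$. The $\rho_j$ sum to $\Phi$ and at most $n$ of them are nonzero. Hence $r^*=\sum_jr_j$ lies between $3n$ and $4n$.

List the blocks containing $j$ as $B_{j,1},\dots,B_{j,d_j}$. A *shift* is a triple $(j,t,a)$ with $1\le t\le d_j$ and $a\in M$. It says that, as seen in the block $B=B_{j,t}$, the job $j$ leaves machine $\sigma(j)$ and enters machine $a$. We allow $a=\sigma(j)$. The *boundary* of this shift is the vector
$$\partial(j,t,a)=\mathbf e_{B,a}-\mathbf e_{B,\sigma(j)}+\mathbf e_{j,t,a}-\mathbf e_{j,t-1,a}.$$
Here the $\mathbf e$'s are standard basis vectors indexed by their subscripts, except that $\mathbf e_{j,0,a}=\mathbf e_{j,d_j,a}=0$. The first two terms count arrivals and departures within a block. The last two compare consecutive blocks of the same job.

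A shift $(j,1,a)$ has refund $r_j$. Its cost is the vector in $\mathbb R^M$ with $\bar p_{a,j}$ in coordinate $a$ and zeros elsewhere. Shifts with $t>1$ have zero refund and zero cost.

A *move* $y$ is a multiset of shifts. Its boundary $\partial y$, refund $r(y)$ and cost $c(y)$ are the sums over its members. For a weight vector $w\in\mathbb R^M$, put
$$F_w(y)=\sum_{i\in M}w_i\big(\beta^{c_i(y)}-1\big).$$
Let $w^\sigma_i=\beta^{L_i}$.

A move may send one job to several machines, or several jobs of a block to one machine. The next lemma shows that this does no harm when the boundary is zero.

**Lemma 3.1.** *Let $y$ be a move with $|y|\le D$, $\partial y=0$, $r(y)\ge3n$ and $F_{w^\sigma}(y)\le\Phi/2$. Then a schedule of potential at most $(1-\frac1{4D})\Phi$ can be found in time $n^{O(1)}$.*

*Proof.* Since $\partial y=0$, the multiplicity of $(j,t,a)$ in $y$ does not depend on $t$. Call it $y(j,a)$, and put $y(j)=\sum_ay(j,a)\le D$. Let $Y(j,a)=y(j,a)$ for $a\ne\sigma(j)$, and let $Y(j,\sigma(j))=y(j,\sigma(j))+D-y(j)$.

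For a block $B$, consider the bipartite multigraph between $B$ and $M$ with edge multiplicities $Y(j,a)$. Every job has degree $D$. If $j_a$ is the job of $B$ with $\sigma(j_a)=a$, then machine $a$ has degree
$$\sum_{j\in B}y(j,a)+D-y(j_a)=D+(\partial y)_{B,a}=D .$$
By Kőnig's theorem, the multigraph splits into $D$ perfect matchings, and these can be found in polynomial time.

Process the blocks in pre-order of the block-cut forest. Each block shares at most one job $j$ with the earlier ones. In every block that contains $j$, exactly $Y(j,a)$ of the matchings send $j$ to $a$. So we can number the matchings of the new block to agree with the earlier ones on $j$. This yields schedules $\sigma_1,\dots,\sigma_D$, of which exactly $Y(j,a)$ send $j$ to $a$.

For each pair $(j,a)$, mark $j$ in exactly $y(j,a)$ of the schedules that send it to $a$. Let $K_l$ be the set of jobs marked in $\sigma_l$. Then $\sigma_l$ agrees with $\sigma$ outside $K_l$. Let $u_{i,l}$ and $v_{i,l}$ be the rounded loads that $K_l$ puts on machine $i$ in $\sigma$ and in $\sigma_l$, respectively.

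For $L>0$, $0\le u\le L$ and $v\ge0$, convexity gives
$$\beta^{L-u+v}-\beta^L=\beta^{L-u}(\beta^v-1)-(\beta^L-\beta^{L-u})\le\beta^L(\beta^v-1)-\frac uL(\beta^L-1).$$
For $L=u=0$ the same bound holds without the last term. Summing over the machines, we get
$$\Phi(\sigma_l)-\Phi\le\sum_iw^\sigma_i(\beta^{v_{i,l}}-1)-\sum_{j\in K_l}\rho_j .$$
Now sum over $l$. We have $\sum_lv_{i,l}=c_i(y)$, the function $v\mapsto\beta^v-1$ is superadditive, and $\rho_j\ge r_j\Phi/(4n)$. Therefore
$$\sum_{l=1}^D\big(\Phi(\sigma_l)-\Phi\big)\le F_{w^\sigma}(y)-\frac{r(y)}{4n}\Phi\le-\frac\Phi4 .$$
The best of the $D$ schedules is the required one. ∎

### 3.3 Decomposing the difference of two schedules

A *state* is a pair $(b,r)$, where $b$ is an integer vector over the boundary coordinates with $\|b\|_1\le8$, and $r\in\{0,\dots,4n\}$. There are $n^{O(1)}$ states. A move $y$ *has state* $(\partial y,r(y))$, provided that this pair is a state.

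A move is *0-decomposable* if it contains at most one shift. Such a move always has a state. For $d\ge1$, a move is *$d$-decomposable* if it has a state and is a sum of five $(d-1)$-decomposable moves. Since empty summands are allowed, a $d$-decomposable move is also $(d+1)$-decomposable.

**Lemma 3.2.** *For any schedule $\sigma^*$, the move $x^*=\{(j,t,\sigma^*(j)):j\in J,\ 1\le t\le d_j\}$ has state $(0,r^*)$ and is $d^*$-decomposable. Moreover, $c_i(x^*)=L_i(\sigma^*)$ for all $i$.*

*Proof.* The refund and the cost follow from the definitions. Also, $|x^*|\le nm$.

Define a multigraph $\Delta$ on the vertex set $x^*$, with two kinds of edges. First, join the shifts of a job $j$ in consecutive blocks $B_{j,t}$ and $B_{j,t+1}$. Second, for each block $B$ and machine $a$, join the shift of $B$ that enters $a$ to the shift of $B$ that leaves $a$. This edge may be a loop.

Each basis vector that occurs in the boundaries of these shifts occurs exactly twice, with opposite signs, at the two ends of its own edge. So, for $X\subseteq x^*$, the norm $\|\partial X\|_1$ equals the number of edges of $\Delta$ leaving $X$. In particular, $\partial x^*=0$.

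The edges of the second kind form vertex-disjoint cycles, each within one block. The edges of the first kind connect the blocks in the pattern of the block-cut forest, with the star of each cut-vertex replaced by a path. Hence they are bridges. Deleting one edge from every cycle therefore leaves a forest of maximum degree at most four. Extend it to a tree $T$ with the same degree bound, by repeatedly joining vertices of degree at most one in different components.

If a deleted edge leaves $X$, then so does another edge of its cycle. Thus $\|\partial X\|_1$ is at most twice the number of edges of $T$ leaving $X$. Every set with at most four outgoing edges in $T$ therefore has a state.

We prove by induction on $d\ge1$ that a subtree $X$ of $T$ with $|X|<2^d$ and at most two outgoing edges is $2d$-decomposable. The case $d=1$ is clear. For $d>1$, remove a centroid of $X$. This splits $X$ into one vertex and at most four subtrees. Each subtree has fewer than $2^{d-1}$ vertices and at most three outgoing edges.

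If such a subtree has exactly three outgoing edges, consider their three ends inside it. Remove the vertex that lies on all three paths between these ends. This splits the subtree into one vertex and at most four smaller subtrees. Each of these keeps at most one of the three edges and gains one new outgoing edge. So, after two rounds of splitting, every part is a single vertex or satisfies the induction hypothesis. Taking $X=T$ and $d=\lfloor\log(nm)\rfloor+1$ finishes the proof. ∎

### 3.4 Finding a cheap move

A *$t$-witness* for a state $s$ is a $gt$-decomposable move $x$ that has state $s$ and satisfies $c_i(x)\le1$ for all $i$.

A *plan* for $s$ is a sequence of $k=5^g$ states obtained from $(s)$ in $g$ rounds. In each round, every state is replaced by five states that sum to it. For $t\ge1$, every $t$-witness for $s$ is a sum $x_1+\dots+x_k$, where $x_l$ is a $(t-1)$-witness for $s_l$ and $(s_1,\dots,s_k)$ is a plan for $s$.

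Algorithm 1 defines a recursive procedure $\mathrm{Search}(t,s,w)$, where all $w_i\ge1$. To *run* a plan $(s_1,\dots,s_k)$ inside this procedure, set $w^0=w$ and $F_0=0$, and compute for $l=1,\dots,k$
$$y_l=\mathrm{Search}(t-1,s_l,w^{l-1}),\qquad w^l_i=w^{l-1}_i\beta^{c_i(y_l)},\qquad F_l=\|w^l-w\|_1 .$$
The run stops if a call fails. Otherwise its result is $y_1+\dots+y_k$. Note that
$$F_l-F_{l-1}=F_{w^{l-1}}(y_l),\qquad F_k=F_w(y_1+\dots+y_k).$$

The exhaustive variant runs every plan. The lazy variant keeps a lower estimate for the cost of each state and runs only the plan that looks best. If that plan turns out badly, it raises one estimate.

> **Algorithm 1.** $\mathrm{Search}(t,s,w)$
>
> **If $t=0$:** among the moves with at most one shift and with state $s$, return one that minimizes $F_w$. Fail if there is none.
>
> **If $t\ge1$, exhaustive variant:** run all plans for $s$ and return a result that minimizes $F_w$. Fail if no run is completed.
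>
> **If $t\ge1$, lazy variant:** put $\mu=\mu_{t-1}$, and set $\mathrm{est}(s')=0$ for every state $s'$. These estimates are local to the call. Repeat the following.
>
> 1. Find a plan $(s_1,\dots,s_k)$ for $s$ that minimizes $\sum_l\mathrm{est}(s_l)$. Fail if this sum is infinite.
> 2. Run the plan, stopping at the first *bad* step. Step $l$ is bad if its call fails or if $F_l-F_{l-1}>\mu\big((1+\mu)\,\mathrm{est}(s_l)+F_{l-1}\big)$.
> 3. If no step was bad, return the result of the run.
> 4. If step $l$ was bad, set $\mathrm{est}(s_l)\gets\max\{(1+\mu)\,\mathrm{est}(s_l),\,1/n\}$. If this exceeds $\|w\|_1$, set $\mathrm{est}(s_l)\gets\infty$.

The loop terminates, since each estimate can be raised only finitely often.

**Lemma 3.3.** *Any move returned by $\mathrm{Search}(t,s,w)$ has state $s$ and at most $k^t$ shifts. If $x$ is a $t$-witness for $s$, then the call does not fail, and its result $y$ satisfies*
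$$F_w(y)\le\mu_t\;w\cdot c(x).$$

*Proof.* The first claim is immediate by induction on $t$. We prove the second by induction too. For $t=0$ the witness itself is a candidate, and $\beta^v-1\le(\beta-1)v\le\mu_0v$ for $v\in[0,1]$.

Let $t\ge1$ and $\mu=\mu_{t-1}$. Write $x=x_1+\dots+x_k$ as above. In any run the weights only grow. So every move $x'$ whose costs are all at most $1$ satisfies
$$w^l\cdot c(x')\le w\cdot c(x')+F_l .\tag{3}$$

*Exhaustive variant.* Consider the plan formed by the states of $x_1,\dots,x_k$. By induction none of its calls fails. Using (3), we obtain
$$F_k\le\mu\sum_lw^{l-1}\cdot c(x_l)\le\mu\,w^k\cdot c(x)\le\mu\big(w\cdot c(x)+F_k\big).$$
Hence $F_k\le\frac\mu{1-\mu}\,w\cdot c(x)=\mu_t\,w\cdot c(x)$.

*Lazy variant.* We claim that at all times $\mathrm{est}(s')\le w\cdot c(x')$, for every state $s'$ and every $(t-1)$-witness $x'$ for $s'$. This holds at the start.

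Suppose that step $l$ is bad and that $x'$ is a $(t-1)$-witness for $s_l$. By induction the call does not fail, and by (3)
$$F_l-F_{l-1}\le\mu\,w^{l-1}\cdot c(x')\le\mu\big(w\cdot c(x')+F_{l-1}\big).$$
Since the step is bad, $w\cdot c(x')>(1+\mu)\,\mathrm{est}(s_l)\ge0$. Costs are multiples of $1/n$ and weights are at least $1$, so also $w\cdot c(x')\ge1/n$. Finally, $w\cdot c(x')\le\|w\|_1$. The update therefore preserves the claim.

Comparing with the plan of $x$, we see that every plan chosen in line 1 has $\sum_l\mathrm{est}(s_l)\le w\cdot c(x)$. So the call does not fail. In its last run no step is bad, and summing over the steps gives
$$F_k\le\mu(1+\mu)\,w\cdot c(x)+k\mu F_k .$$
Here $(k+1)\mu<1$. The lemma follows, because
$$\frac{\mu(1+\mu)}{1-k\mu}\le\frac{\mu}{1-(k+1)\mu}=\mu_t .\qquad∎$$

**Lemma 3.4.** *The call $\mathrm{Search}(h,(0,r^*),w^\sigma)$ takes time $n^{O(h)}$ in the lazy variant and $n^{O(kh)}$ in the exhaustive variant.*

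*Proof.* Every weight in the recursion has the form $\beta^{L_i+c_i(y')}$ for a move $y'$ with at most $D$ shifts. The exponent is a multiple of $1/n$ and is at most $(n+D)\Lambda=n^{O(1)}$. So all weights are rationals with $n^{O(1)}$ bits.

In a lazy call, each of the $n^{O(1)}$ estimates is raised $O(\mu^{-1}\log(n\|w\|_1))=n^{O(1)}$ times. In particular, the estimates also have $n^{O(1)}$ bits. Line 1 takes time $n^{O(1)}$: in each of the $g$ rounds, a dynamic program examines all 5-tuples of states. Thus a lazy call does $n^{O(1)}$ work of its own and makes $n^{O(1)}$ recursive calls. In an exhaustive call both bounds are $n^{O(k)}$. The recursion has depth $h$. ∎

### 3.5 The complete algorithm

> **Algorithm 2.** Local search for a guessed makespan $C$
>
> 1. Let $\sigma$ be any schedule, built block by block.
> 2. While $\Phi(\sigma)\ge m$:
>    - compute $y=\mathrm{Search}(h,(0,r^*),w^\sigma)$, with the shifts and refunds defined from $\sigma$;
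>    - if the call fails or $F_{w^\sigma}(y)>\Phi(\sigma)/2$, return NO;
>    - otherwise replace $\sigma$ by the schedule given by Lemma 3.1.
> 3. Return $\sigma$.

**Theorem 3.5.** *The problem $R|G=\textit{block graph}|C_{\max}$ has deterministic approximation algorithms with:*

*(a) ratio $O(\varepsilon^{-1}n^{\varepsilon}\log n)$ and running time $n^{O(1/\varepsilon)}|I|^{O(1)}$, for every $\varepsilon\in(0,1]$;*

*(b) ratio $O(\log^2n/\log\log n)$ and running time $n^{O(\log^2n)}|I|^{O(1)}$.*

*All implied constants are absolute.*

*Proof.* Run Algorithm 2 for all values $C=2^tp_{i,j}$, where $j$ is an original job and $0\le t\le\lceil\log n\rceil$. Keep the best schedule found. The optimum lies between the longest time used by an optimal schedule and $n$ times that value. So one of the guesses satisfies $C^{OPT}_{\max}\le C\le2C^{OPT}_{\max}$.

For this guess, an optimal schedule $\sigma^*$ has $L_i(\sigma^*)\le1$ for all $i$. By Lemma 3.2, in every iteration $x^*$ is an $h$-witness for $(0,r^*)$. Since $\mu_h=1/4$, Lemma 3.3 gives
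$$F_{w^\sigma}(y)\le\tfrac14\|w^\sigma\|_1=\tfrac14\big(\Phi(\sigma)+m\big)\le\tfrac12\Phi(\sigma).$$
Hence the algorithm does not return NO for this guess.

For any guess, the initial potential is at most $m\beta^{n\Lambda}$, and each completed iteration multiplies it by at most $1-\frac1{4D}$. So there are $O(Dn\Lambda)=n^{O(1)}$ iterations. By (2), the approximation ratio is at most $2(\Lambda+1)=O(\kappa h\log n)$.

For (a), use the lazy variant with $g=\max\{1,\lfloor\varepsilon\log_5n\rfloor\}$. Then $\kappa=O(n^\varepsilon)$ and $h=O(1/\varepsilon)$. For (b), use the exhaustive variant with $g=\lceil\log_5\log n\rceil$. Then $\kappa=1$, $k=O(\log n)$ and $h=O(\log n/\log\log n)$. The running times follow from Lemma 3.4. ∎

For fixed $\varepsilon$, part (a) applied to $\varepsilon/2$ gives the ratio $O(n^\varepsilon)$, which matches Theorem 2.4(a). With $\varepsilon=\log\log n/\log n$ it gives the ratio $O(\log^3n)$ in time $|I|^{O(\log|I|/\log\log|I|)}$, which matches Theorem 2.4(b). Part (b) matches Theorem 2.7(b).

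## 4 Open problems

Theorem 2.1 uses exponentially large speeds and processing requirements. Our lower bounds therefore do not cover uniform machines with polynomially bounded numbers. In particular, we have not settled the question of Furmańczyk et al. whether $Q|G=\textit{block graph},p_j=1|C_{\max}$ has a PTAS.

The hard instances of Section 2.3 contain large blocks, and it would be good to know the best polynomial-time ratio when the blocks have bounded size. Finally, we would like to know whether the construction of Lemma 2.3 can be adapted to directed Steiner tree.
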